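# Short Proofs for Gradient Methods on Strongly Convex Sets and Their Application to Affine Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Veliov and Vuong proved that the gradient projection method, with suitable step sizes, approaches a solution linearly outside a $\delta$-ball, provided that the gradient is Lipschitz and satisfies a secant inequality outside that ball. We obtain their theorem, with the same constants, by expanding one square. We also shorten their analysis of the conditional gradient method on strongly convex sets. We then verify the secant inequality for their discretization of linear-quadratic control problems, assuming smooth data with a symmetry condition, convexity at the solution and a strict bang–bang property. This verification compares only objective values. It needs no discrete adjoint equation, no previously known error estimate for the discrete solution, and no strong convexity of the feasible set.

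**Keywords** Gradient projection · Conditional gradient · Strongly convex sets · Secant inequality · Bang–bang control

**Mathematics Subject Classification** 49M25 · 90C26 · 90C48 · 49M37

## 1 Introduction

Discretization can destroy the convexity of an optimal control problem, and the usual theory of gradient methods then ceases to apply. This may happen for the problem

$$
\text{minimize}\quad \tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\Big(\tfrac12x^\top W(t)x+x^\top S(t)u\Big)\,dt \tag{1}
$$

subject to

$$
\dot x=A(t)x+B(t)u,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in[-1,1]^m, \tag{2}
$$

under the second-order scheme of [10, 12]. Motivated by this, Veliov and Vuong [14] studied the gradient projection method (GPM) and the conditional gradient method (CGM) for possibly non-convex objectives. Their main convergence result, [14, Theorem 2.1], gives a linear rate for the GPM under a secant inequality. They establish this inequality for approximately convex functions on strongly convex sets when the gradient at the solution is large enough. They also establish it for the discretization of (1)–(2).

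The closest predecessor of their theorem is due to Khanh and Vuong [8], who obtained the same rate and error estimates for strongly pseudomonotone variational inequalities. The secant inequality with $\delta=0$ is a constrained version of the one in [15]. Linear convergence of the CGM on strongly convex sets goes back to Levitin and Polyak [9]; see also [3, 7]. The GPM on such sets is treated in [2], and the GPM for continuous-time bang–bang problems in [11].

In Sect. 2.1 we prove [14, Theorem 2.1] at full strength. The proof in [14], like that in [8], passes through a separate one-step proposition, which combines the Cauchy–Schwarz inequality, Young's inequality and a three-point identity. We instead expand one square and bound its terms directly by the hypotheses. Proofs of this format are familiar from performance estimation [4, 5, 13]. The gain at this point is one of economy: the three underlying facts are those used in [8, 14], and an example shows that they can all hold with equality. Section 2.2 treats the CGM.

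The larger simplification is in Sect. 3, where the argument is of a different kind. In [14, Proposition 3.1], the secant inequality for the discretized problem rests on five lemmas, the strong convexity of the discrete control set, and the error analysis of [12]. We observe that a directional derivative of a quadratic function is a fixed combination of three of its values. Consistency of objective values therefore transfers the inequality from the continuous problem to the discrete one. The assumptions are those of [14], with two misprints corrected (Remark 3.1).

No result of [8, 12, 14] is used in the proofs. Section 4 discusses the scope of the arguments.

## 2 Gradient Methods Under a Secant Inequality

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and consider

$$
\min_{w\in K}f(w). \tag{3}
$$

Throughout this section $f$ is *$L$-smooth on $K$*: it is Fréchet differentiable and $\nabla f$ is Lipschitz on $K$ with constant $L>0$. Any solution $\hat w$ of (3) minimizes $\langle\nabla f(\hat w),\cdot\rangle$ on $K$. The metric projection $P_K$ satisfies $\langle z-P_Kz,\,v-P_Kz\rangle\le0$ for all $z\in H$ and $v\in K$.

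For $\hat w\in K$, $\nu>0$ and $\delta\ge0$, the *secant inequality* is

$$
\langle\nabla f(w),w-\hat w\rangle\ge\nu\|w-\hat w\|^2\qquad\text{for all } w\in K \text{ with }\|w-\hat w\|\ge\delta. \tag{4}
$$

This is condition (7) of [14]. It forces every solution $\bar w$ of (3) to lie within distance $\delta$ of $\hat w$, since $\langle\nabla f(\bar w),\bar w-\hat w\rangle\le0$. We first recall its geometric source.

**Definition 2.1** The set $K$ is *$\gamma$-strongly convex*, $\gamma>0$, if for all $v,w\in K$ and $t\in[0,1]$ it contains the closed ball with center $tv+(1-t)w$ and radius $\frac\gamma2t(1-t)\|v-w\|^2$.

If $K$ is such a set and $x$ minimizes $\langle g,\cdot\rangle$ on $K$, then

$$
\langle g,w-x\rangle\ge\tfrac\gamma4\|g\|\,\|w-x\|^2\qquad\text{for all } w\in K. \tag{5}
$$

Indeed, $\langle g,\cdot-x\rangle$ is non-negative on the ball with center $\frac12(w+x)$ and radius $\frac\gamma8\|w-x\|^2$. Its minimum there is $\frac12\langle g,w-x\rangle-\frac\gamma8\|g\|\|w-x\|^2$.

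**Proposition 2.1** ([14, Proposition 2.1]) *Let $K$ be $\gamma$-strongly convex and let $\hat w$ solve (3), with $\|\nabla f(\hat w)\|\ge\rho$. Suppose that $0\le\varepsilon<\gamma\rho/4$ and*

$$
\langle\nabla f(w)-\nabla f(\hat w),w-\hat w\rangle\ge-\varepsilon\|w-\hat w\|^2\qquad\text{for all } w\in K \text{ with }\|w-\hat w\|\ge\delta. \tag{6}
$$

*Then (4) holds with $\nu=\gamma\rho/4-\varepsilon$.*

**Proof** Add (5), with $x=\hat w$ and $g=\nabla f(\hat w)$, to (6). □

### 2.1 Gradient Projection

Starting from $w_0\in K$, the GPM computes

$$
w_{k+1}=P_K\big(w_k-\lambda_k\nabla f(w_k)\big).
$$

We write $r_k:=\|w_k-\hat w\|$.

**Theorem 2.1** ([14, Theorem 2.1]) *Let $f$ be $L$-smooth on $K$ and let (4) hold. Suppose that $0<a\le\lambda_k\le b<2\nu/L^2$ for all $k$, and put*

$$
\mu:=\big(1+a(2\nu-bL^2)\big)^{-1/2}\in(0,1).
$$

*Then, for every $k$ with $r_{k+1}\ge\delta$,*

$$
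r_{k+1}\le\mu r_k,\qquad r_{k+1}\le\frac{\mu}{1-\mu}\|w_{k+1}-w_k\|,\qquad r_{k+1}\le\frac{\mu^{k+1}}{1-\mu}\|w_1-w_0\|. \tag{7}
$$

**Proof** Move the origin to $\hat w$. Put $x=w_k$, $y=w_{k+1}$, $\lambda=\lambda_k$ and $g=\nabla f(x)-\nabla f(y)$. The projection inequality with $v=0$ reads $\lambda\langle\nabla f(x),y\rangle\le\langle x-y,y\rangle$. Together with (4) at $y$, it gives $\lambda\langle g,y\rangle\le\langle x-y,y\rangle-\lambda\nu\|y\|^2$. Since also $\|g\|\le L\|x-y\|$,

$$
\begin{aligned}
0\le\Big\|\frac gL+\lambda Ly\Big\|^2
&\le\|x-y\|^2+2\langle x-y,y\rangle-(2\lambda\nu-\lambda^2L^2)\|y\|^2\\
&=\|x\|^2-\big(1+\lambda(2\nu-\lambda L^2)\big)\|y\|^2 .
\end{aligned} \tag{8}
$$

Hence $r_{k+1}\le\mu r_k\le\mu(r_{k+1}+\|w_{k+1}-w_k\|)$, which gives the first two estimates. As $r_k\ge r_{k+1}\ge\delta$, they hold at all earlier steps too. Thus $r_{k+1}\le\mu^kr_1$, and the second estimate at step $0$ gives the third. □

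The statement in [14] also assumes that the earlier iterates are at distance at least $\delta$ from $\hat w$. The proof shows that this is automatic.

**Remark 2.1** The one-step factor $\mu$ is attained. Let $L=1$, $0<\nu\le1$ and $a=b=\lambda<2\nu$, and set $p=\nu-\lambda$ and $s=\sqrt{1-p^2}$. Let $K\subset\mathbb R^2$ be the triangle with vertices $\hat w=0$, $y=(1,0)$ and $x=(1+\lambda p,\lambda s)$. For $c\ge2$ put

$$
f(z)=(\nu+p)z_1+cz_2-\tfrac p2(z_1^2-z_2^2)-sz_1z_2 .
$$

The Hessian has norm $1$, and

$$
\langle\nabla f(z),z\rangle-\nu\|z\|^2=(2\nu-\lambda)z_1(1-z_1)+z_2(c-2sz_1-\lambda z_2).
$$

On $K$ we have $z_2\ge0$, and $z_1$ is within $|p|z_2/s$ of $[0,1]$. So for large $c$, (4) holds with $\delta=0$, and $0$ solves (3). The point $x-\lambda\nabla f(x)=(1,\lambda(2s-c))$ projects onto $y$, and $\|x\|^2=1+\lambda(2\nu-\lambda)$. Thus $\|y\|=\mu\|x\|$.

### 2.2 Conditional Gradient

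Starting from $w_0\in K$, the CGM chooses a minimizer $x_k$ of $\langle\nabla f(w_k),\cdot\rangle$ on $K$, assumed to exist, and sets $w_{k+1}=w_k+\eta_k(x_k-w_k)$. As in [14], we replace (6) by

$$
f(w)-f(v)\ge\langle\nabla f(v),w-v\rangle-\tfrac\varepsilon2\|w-v\|^2\qquad\text{for all } v,w\in K \text{ with }\|w-v\|\ge\delta. \tag{9}
$$

Adding (9) to its copy with $v$ and $w$ interchanged gives (6). The proof below follows the classical pattern of [7, 9]. It is shorter than the one in [14] because it reuses (4) and (5).

**Theorem 2.2** ([14, Theorem 2.3]) *Let the assumptions of Proposition 2.1 hold, together with (9), and let*

$$
0<\underline\eta\le\eta_k\le\min\Big\{1,\frac{\gamma\|\nabla f(w_k)\|}{4L}\Big\}.
$$

*Put $\Delta_k=f(w_k)-f(\hat w)$ and $\theta=1-\nu\underline\eta/(2\nu+\varepsilon)$. If $r_k\ge\delta$, then $\Delta_{k+1}\le\theta\Delta_k$. If $r_0,\dots,r_k\ge\delta$, then $r_k^2\le\theta^k\Delta_0/(\nu+\varepsilon/2)$.*

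**Proof** Let $r_k\ge\delta$ and $G=\langle\nabla f(w_k),w_k-x_k\rangle$. By (5) and the step size rule, $L\eta_k\|x_k-w_k\|^2\le G$. Hence $L$-smoothness gives

$$
\Delta_{k+1}\le\Delta_k-\eta_kG+\tfrac L2\eta_k^2\|x_k-w_k\|^2\le\Delta_k-\tfrac12\underline\eta\,G .
$$

Since $G\ge\langle\nabla f(w_k),w_k-\hat w\rangle$, (4) gives $G\ge\nu r_k^2$. Then (9) gives $\Delta_k\le G+\frac\varepsilon2r_k^2\le\frac{2\nu+\varepsilon}{2\nu}G$, and the first claim follows. For the second, (9) and (5) at $\hat w$ yield $\Delta_k\ge(\frac{\gamma\rho}4-\frac\varepsilon2)r_k^2=(\nu+\frac\varepsilon2)r_k^2$. □

## 3 The Control Problem

We now verify the hypotheses of Theorem 2.1 for the discretization of (1)–(2). Like the scheme written in [14], the system (2) has no free term. A free term with Lipschitz derivative can be absorbed by adding a constant state variable.

### 3.1 Setting and Assumptions

Let $\mathcal U$ be the set of measurable functions $[0,T]\to[-1,1]^m$, and put $\|e\|_1=\sum_j\int_0^T|e^j|\,dt$. In this section $f(u)$ is the value of (1) at $u\in L_2([0,T];\mathbb R^m)$, and $\hat u$ is a minimizer of $f$ on $\mathcal U$. The function $f$ is quadratic:

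$$
f(\hat u+e)=f(\hat u)+\langle\hat\sigma,e\rangle+\tfrac12\Gamma(e,e).
$$

Here $\hat\sigma=\nabla f(\hat u)=B^\top\hat p+S^\top\hat x$ is the continuous switching function, with $\hat x$ and $\hat p$ the optimal state and costate. The symmetric bilinear form is

$$
\Gamma(e,e')=z(T)^\top Qz'(T)+\int_0^T\big(z^\top Wz'+z^\top Se'+z'^\top Se\big)\,dt,
$$

where $\dot z=Az+Be$, $z(0)=0$, and $z'$ corresponds in the same way to $e'$. Since $\max_t|z(t)|\le C\|e\|_1$, there is $\beta$ with

$$
|\Gamma(e,e')|\le\beta\|e\|_1\|e'\|_1 . \tag{10}
$$

The following assumptions hold throughout the section.

**Assumption A1** The functions $A,B,W,S$ have Lipschitz derivatives. The matrices $Q$, $W(t)$ and $B(t)^\top S(t)$ are symmetric.

**Assumption A2** $\Gamma(u-\hat u,u-\hat u)\ge0$ for all $u\in\mathcal U$.

**Assumption A3** There are $\alpha,\tau>0$ such that, whenever $\hat\sigma^j(s)=0$, we have $|\hat\sigma^j(t)|\ge\alpha|t-s|$ for all $t\in[0,T]$ with $|t-s|\le\tau$.

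### 3.2 The Second-Order Scheme

Let $h=T/N$, $t_i=ih$ and $I_i=[t_i,t_{i+1}]$. Let $H$ be the space of sequences $w=((u_i,v_i))_{i=0}^{N-1}$ in $\mathbb R^m\times\mathbb R^m$, with $\|w\|^2=\frac1N\sum_i(|u_i|^2+|v_i|^2)$. Define the linear map $M:L_2\to H$ by

$$
(Mu)_i=\Big(\frac1h\int_{I_i}u(t)\,dt,\ \frac1{h^2}\int_{I_i}(t-t_i)u(t)\,dt\Big).
$$

The discrete feasible set is the compact convex set $K=M\mathcal U$. By the definition of the Aumann integral, it is the product of $mN$ copies of $Z=\int_0^1(1,s)^\top[-1,1]\,ds$, as in [14].

For $u,u'\in\mathcal U$, the two coordinates of $M(u-u')$ with indices $i,j$ are bounded in modulus both by $2$ and by $h^{-1}\int_{I_i}|u^j-u'^j|\,dt$. Therefore

$$
\|Mu-Mu'\|^2\le\tfrac4T\|u-u'\|_1 . \tag{11}
$$

With the data evaluated at $t_i$, put

$$
A_i=A+\tfrac h2(A^2+\dot A),\qquad B_i=B+hAB,\qquad C_i=\dot B-AB,
$$

$$
\begin{aligned}
\ell_i(x,u,v)=\tfrac12x^\top Wx+x^\top Su+h\Big[&\tfrac12x^\top WAx+\tfrac14x^\top\dot Wx+x^\top WB(u-v)\\
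&+x^\top(\dot S+A^\top S)v+\tfrac12u^\top B^\top Su\Big].
\end{aligned}
$$

The scheme of [12] minimizes over $K$ the quadratic function

$$
f^h(w)=\tfrac12x_N^\top Qx_N+q^\top x_N+h\sum_{i=0}^{N-1}\ell_i(x_i,u_i,v_i), \tag{12}
$$

where $x_{i+1}=x_i+h(A_ix_i+B_iu_i+hC_iv_i)$ and $x_0$ is given.

**Remark 3.1** We have corrected two misprints in [14]. First, formula (46) there has a factor $\frac12$ on $q^\top x_N$, whereas the end condition (48) there corresponds to (12).

Second, Assumption (A2) is printed there as $\frac12\Gamma(e,e)+q^\top z(T)\ge0$ for $e\in\mathcal U-\hat u$. The proofs in [14] use inequality (56) of that paper, which is exactly our (A2). The extra term must be removed, as the following example shows.

Take $n=m=T=1$, $A=W=S=0$, $B=q=1$, $Q=-1$ and $x_0=\frac12$. Then $\hat u\equiv-1$ and $\hat\sigma\equiv\frac32$. The printed condition holds, because $z-\frac12z^2\ge0$ on $[0,2]$. But the discrete solution $\hat w=M(-1)$ and the point $w=M(1)$ satisfy $\|w-\hat w\|=\sqrt5$ and $\langle\nabla f^h(w),w-\hat w\rangle=-1$ for every $N$.

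### 3.3 Verification of the Secant Inequality

We need two elementary facts. The first is the Taylor expansion from which the scheme is derived in [12]. The second is the well-known growth estimate for bang–bang controls [6]. Constants below are independent of $N$, $i$ and the admissible controls.

**Lemma 3.1** *The function $f^h$ is $L$-smooth with $L$ independent of $N$, and*

$$
\omega:=\sup_{u\in\mathcal U}|f^h(Mu)-f(u)|\le Ch^2 .
$$

**Proof** The homogeneous quadratic part of $f^h$ is obtained by setting $x_0=0$ and $q=0$. The discrete Gronwall inequality then gives $\max_i|x_i|\le C\|w\|$, so this part is bounded in modulus by $C\|w\|^2$. This bounds the Hessian uniformly in $N$.

Now let $u\in\mathcal U$ have trajectory $x$, and let $w=Mu$ and $\xi_i=x(t_i)$. On $I_i$ put $s=t-t_i$ and $y(t)=\int_{t_i}^tu$. Matrices without an argument are evaluated at $t_i$. By (A1), the transition matrix $\Psi$ of $A(\cdot)$ satisfies

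$$
\Psi(t_{i+1},t_i)=I+hA_i+O(h^3),\qquad\Psi(t_{i+1},t)B(t)=B_i+sC_i+O(h^2).
$$

By variation of constants, $\xi_i$ satisfies the recursion for $x_i$ up to $O(h^3)$. Hence $\max_i|\xi_i-x_i|=O(h^2)$.

On $I_i$ we have $x(t)=\xi_i+sA\xi_i+By(t)+O(h^2)$. Up to $O(h^2)$, the integrand in (1) therefore equals

$$
\tfrac12\xi_i^\top(W+s\dot W)\xi_i+\xi_i^\top W(sA\xi_i+By)+\xi_i^\top(S+s\dot S+sA^\top S)u+y^\top B^\top Su .
$$

The integrals of $u$, $su$ and $y$ over $I_i$ are $hu_i$, $h^2v_i$ and $h^2(u_i-v_i)$. Since $B^\top S$ is symmetric and $\dot y=u$, the last term integrates to $\frac{h^2}2u_i^\top B^\top Su_i$. So the cost on $I_i$ is $h\ell_i(\xi_i,u_i,v_i)+O(h^3)$. Sum over $i$, add the terminal cost, and replace $\xi_i$ by $x_i$. □

**Lemma 3.2** *There is $\kappa>0$ such that $\langle\hat\sigma,u-\hat u\rangle\ge\kappa\|u-\hat u\|_1^2$ for all $u\in\mathcal U$.*

**Proof** By (A3), each $\hat\sigma^j$ has finitely many zeros and grows at least linearly near them. By continuity it is bounded away from zero elsewhere. Hence there is $c>0$ with $\sum_j\operatorname{meas}\{|\hat\sigma^j|<s\}\le cs$ for all $s\ge0$.

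Put $e=u-\hat u$. Optimality gives $\hat u^j=-\operatorname{sgn}\hat\sigma^j$ almost everywhere, and $|e^j|\le2$. Thus

$$
\langle\hat\sigma,e\rangle=\sum_j\int_0^T|\hat\sigma^j||e^j|\,dt\ge s\big(\|e\|_1-2cs\big).
$$

Take $s=\|e\|_1/(4c)$. □

**Proposition 3.1** *Under (A1)–(A3) there are $c_0,\delta_0>0$ such that, for every $N\ge1$ and every minimizer $\hat w$ of $f^h$ on $K$,*

$$
\langle\nabla f^h(w),w-\hat w\rangle\ge c_0\|w-\hat w\|^4\qquad\text{for all } w\in K \text{ with }\|w-\hat w\|\ge\delta_0\sqrt h .
$$

*In particular, $f^h$ satisfies (4) with $\delta=\delta_0\sqrt h$ and $\nu=\nu_0h$, where $\nu_0=c_0\delta_0^2$.*

Together with the $L$-smoothness in Lemma 3.1, this contains [14, Proposition 3.1], where $N$ is required to be large.

**Proof** Write $w=Mu$ and $\hat w=M\bar u$ with $u,\bar u\in\mathcal U$, and put $e=u-\hat u$ and $\bar e=\bar u-\hat u$.

Every polynomial $\varphi$ of degree at most two satisfies $\varphi'(1)=3\varphi(1)-4\varphi(\frac12)+\varphi(0)$. Apply this to $f^h\circ M-f$ on the segment from $\bar u$ to $u$, where its modulus is at most $\omega$. We obtain

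$$
\langle\nabla f^h(w),w-\hat w\rangle\ge\langle\nabla f(u),u-\bar u\rangle-8\omega. \tag{13}
$$

Next, $f^h(M\bar u)\le f^h(M\hat u)$. So Lemma 3.2 and (A2) give

$$
\kappa\|\bar e\|_1^2\le\langle\hat\sigma,\bar e\rangle\le f(\bar u)-f(\hat u)\le2\omega. \tag{14}
$$

Using Lemma 3.2, (A2), (10) and (14), we get

$$
\begin{aligned}
\langle\nabla f(u),u-\bar u\rangle&=\langle\hat\sigma,e-\bar e\rangle+\Gamma(e,e-\bar e)\\
&\ge\kappa\|e\|_1^2-2\omega-\beta\|e\|_1\|\bar e\|_1\ \ge\ \tfrac\kappa2\|e\|_1^2-\big(2+\beta^2/\kappa^2\big)\omega .
\end{aligned}
$$

Finally, (11) and (14) give $\frac{T^2}{16}\|w-\hat w\|^4\le\|e-\bar e\|_1^2\le2\|e\|_1^2+4\omega/\kappa$. Substituting into (13),

$$
\langle\nabla f^h(w),w-\hat w\rangle\ge\frac{\kappa T^2}{64}\|w-\hat w\|^4-\Big(11+\frac{\beta^2}{\kappa^2}\Big)\omega. \tag{15}
$$

Since $\omega\le Ch^2$, it suffices to take $c_0=\kappa T^2/128$ and $\delta_0$ with $c_0\delta_0^4\ge(11+\beta^2/\kappa^2)C$. □

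Step (14), which converts an error in optimal values into an error in controls, is standard for bang–bang problems; see [1]. The additional step here is (13), which obtains the gradient inequality from the same information.

By Theorem 2.1, the GPM for $f^h$ with $\lambda_k=\nu_0h/L^2$ satisfies, for every $w_0\in K$ and every $k$,

$$
\|w_{k+1}-\hat w\|\le\max\Big\{\delta_0\sqrt h,\ \big(1+\nu_0^2h^2/L^2\big)^{-1/2}\|w_k-\hat w\|\Big\}.
$$

## 4 Concluding Remarks

The main theorem of [14] reduces to the square (8), and its application to control reduces to the three-value formula behind (13). Strong convexity of the feasible set is one way of obtaining the secant inequality, but the application does not need it. Indeed, the proof of (15) works for any quadratic function on $H$ in place of $f^h$, with $\omega$ its uniform error.

Two limitations remain. The radius $\delta_0\sqrt h$ has the same order as in [14], so it still falls short of the second-order accuracy of the scheme. Also, (13) uses the quadratic form of the objective, so nonlinear dynamics would require a further argument.
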